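# CROSS-VALIDATION AND THE JACKKNIFE: A ONE-VARIABLE PROOF OF GONG'S THEOREM ON EXCESS ERROR

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation and the jackknife both estimate how much better a prediction rule does on its own data than on new data. How far apart can the two estimates be? Gong (1982) proved that their difference is $O(n^{-2})$ almost surely, provided the loss is twice differentiable in the weights of the observations and three averages of its second derivatives stay bounded.

We prove this theorem by applying Taylor's formula once, to a function of one real variable. Only the first of the three averages is needed. We also replace Gong's six-lemma verification of the conditions for least squares by a single product bound. This verification assumes independent and identically distributed data, a nonsingular second-moment matrix for the covariates, and two moment conditions that hold in her model.

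**Key Words:** Prediction, excess error, cross-validation, jackknife, resampling vector, least squares.

## TABLE OF CONTENTS

I. Introduction
II. Definitions
III. The Difference Between Cross-Validation and the Jackknife
IV. Checking the Conditions for Least Squares
V. Some Remarks About the Proof
References

## I. Introduction

Suppose a rule for predicting the outcome of a disease is fitted to $n$ patients and then scored on the same patients. The score will tend to flatter the rule. The amount by which it does so is the excess error. Cross-validation and the jackknife both estimate the expected excess error by refitting the rule $n$ times, with one patient left out each time. They combine the refitted rules differently, yet their answers are often nearly equal.

Cross-validation is treated by Stone (1974) and Geisser (1975), and the jackknife estimate of excess error by Efron (1982). Gong (1982) reports that Efron found the difference to be $O(n^{-2})$ in linear regression and conjectured that this is typical. Her Proposition 1 proves the conjecture under conditions on second derivatives, and we know of no other proof of the general statement. She expands the loss separately for each pair consisting of a scored patient and a deleted patient. Each remainder is expressed through a doubly centered Hessian matrix, and undoing the centering produces three sums, each needing its own hypothesis. She then checks these hypotheses for least squares in six lemmas and an appendix.

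Our proof leaves the weights unnormalized, so that deleting a patient changes only one coordinate. It also sums over patients before expanding. What remains is one function on $[0,1]$, with zero slope at the origin, whose end values differ by the quantity to be estimated.

Several ingredients are borrowed. Lowering one weight at a time, and treating the statistic as a scale-invariant function of the weights, go back to the infinitesimal jackknife of Jaeckel (1972). The cancellation of the first-order term by scale invariance is also used by Gong. Yanagihara, Yuan, Fujisawa and Hayashi (2013) use the same family of weights to build model selection criteria. Our contribution is to apply the mean value form of Taylor's formula to the whole sum along this family, which removes the mixed derivatives and two of the three hypotheses.

The difference studied here is also the correction term of Burman (1989), taken with $n$ folds; see Arlot and Celisse (2010, Section 5.1.2). Giordano, Jordan and Broderick (2019) and Wilson, Kasy and Mackey (2020) address the related problem of approximating the refitted rules themselves, under assumptions on an estimating equation or an objective function.

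Chapter II fixes the notation. Chapter III contains the complete proof of the theorem. Chapter IV shows that least squares satisfies all three of Gong's conditions under the moment assumptions stated there, and Chapter V comments on the argument. We use only calculus, elementary matrix algebra and, in Chapter IV, the strong law of large numbers.

## II. Definitions

The training sample consists of independent and identically distributed pairs $x_i=(t_i,y_i)$, $i=1,\dots,n$, where $n\ge2$, $t_i$ is a row vector of $p$ covariates, and $y_i$ is a real response. All sums run from $1$ to $n$.

A *resampling vector* is a probability vector $P=(P_1,\dots,P_n)$. Let $\eta_P$ be the prediction rule fitted to the distribution with mass $P_\alpha$ at $x_\alpha$. Given a loss function $Q$, write

$$s^i(P)=Q\big(y_i,\eta_P(t_i)\big)$$

for the loss of this rule on the $i$th patient. Let $\mathbf 1$ be the vector of ones and $e_j$ the $j$th coordinate vector. The full sample and the sample without $x_j$ correspond to

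$$P^0=\frac{\mathbf 1}{n},\qquad P^{(j)}=\frac{\mathbf 1-e_j}{n-1}.$$

The *cross-validation estimate* of expected excess error is the leave-one-out error minus the apparent error:

$$\hat r_{\rm cross}=\frac1n\sum_j s^j(P^{(j)})-\frac1n\sum_i s^i(P^0).$$

If $P^0$ plays the part of the population and $P$ the part of the sample, the excess error is $R(P)=\sum_i(P^0_i-P_i)\,s^i(P)$. The *jackknife estimate* is $(n-1)\big[\frac1n\sum_jR(P^{(j)})-R(P^0)\big]$. Since $R(P^0)=0$ and $(n-1)(P^0-P^{(j)})=e_j-P^0$, it equals

$$\hat r_{\rm jack}=\frac1n\sum_j s^j(P^{(j)})-\frac1{n^2}\sum_{i,j}s^i(P^{(j)}).$$

The leading terms of the two estimates agree, so

$$D_n:=\hat r_{\rm jack}-\hat r_{\rm cross}=\frac1{n^2}\sum_{i,j}\big[s^i(P^0)-s^i(P^{(j)})\big].\tag{2.1}$$

## III. The Difference Between Cross-Validation and the Jackknife

A small example shows what to expect. Predict every response by the sample mean $\bar y$, use squared error, and put $\hat\sigma^2=\frac1n\sum_i(y_i-\bar y)^2$. Deleting $x_j$ moves the mean by $(\bar y-y_j)/(n-1)$. This raises the average loss over the full sample by the square of that amount, so

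$$D_n=-\frac{\hat\sigma^2}{(n-1)^2}.\tag{3.1}$$

We now state Gong's hypotheses, prove one lemma, and deduce that the same order holds in general.

**Regularity Conditions 1** (Gong, 1982). Suppose each $s^i$ is defined on the whole simplex of resampling vectors. Extend it to nonzero vectors $W$ with nonnegative coordinates by $s^i(W)=s^i\big(W/\sum_\alpha W_\alpha\big)$. Let $L_j$ be the segment from $P^0$ to $P^{(j)}$. Assume that, almost surely for all large $n$, each $s^i$ is twice differentiable at the points of every $L_j$, with one-sided derivatives at the boundary.

Write $\partial_\alpha$ for the partial derivative in coordinate $\alpha$. For points $P^{ij}\in L_j$, put

$$v^{ij}_{\alpha\gamma}=\partial_\alpha\partial_\gamma s^i(P^{ij}).$$

Assume that, almost surely, for any choice of these points, the following averages stay bounded as $n\to\infty$:

$$\text{(a)}\ \ \frac1{n^2}\sum_{i,j}v^{ij}_{jj},\qquad
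\text{(b)}\ \ \frac1{n^3}\sum_{i,j,\alpha}v^{ij}_{\alpha j},\qquad
\text{(c)}\ \ \frac1{n^4}\sum_{i,j,\alpha,\gamma}v^{ij}_{\alpha\gamma}.$$

These are the conditions (3.3) of Gong's report, where boundedness is written "$<\infty$ a.s." and the differentiability is implicit in the Taylor expansion. As there, no absolute values appear inside the sums.

**Lemma 1.** *Suppose $s(cW)=s(W)$ for all $c>0$, and $s$ is twice differentiable at the points of $L_1,\dots,L_n$. Then there are a number $\theta\in(0,1)$ and points $P^j\in L_j$ such that*

$$\sum_j\big[s(P^{(j)})-s(P^0)\big]=\frac1{2(n-\theta)^2}\sum_j\partial_j^2s(P^j).\tag{3.2}$$

**Proof of Lemma 1.** For $0\le u\le1$ define

$$g(u)=\sum_j s(\mathbf 1-ue_j).$$

By scale invariance, the left side of (3.2) is $g(1)-g(0)$. Also, because $s(c\mathbf 1)$ does not depend on $c$,

$$g'(0)=-\sum_j\partial_js(\mathbf 1)=-\frac{d}{dc}\,s(c\mathbf 1)\Big|_{c=1}=0.$$

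The vector $\mathbf 1-ue_j$ is a convex combination of $\mathbf 1$ and $\mathbf 1-e_j$, so its normalization $(\mathbf 1-ue_j)/(n-u)$ lies on $L_j$. Hence $g$ is twice differentiable, and Taylor's formula gives a $\theta\in(0,1)$ with

$$g(1)-g(0)=\tfrac12g''(\theta)=\tfrac12\sum_j\partial_j^2s(\mathbf 1-\theta e_j).$$

Differentiating $s(cW)=s(W)$ twice in $W_j$ gives $(\partial_j^2s)(cW)=c^{-2}(\partial_j^2s)(W)$. Take $c=n-\theta$ and $W=P^j:=(\mathbf 1-\theta e_j)/(n-\theta)$ to obtain (3.2). ∎

**Proposition 1** (Gong's theorem). *Under Regularity Conditions 1, and even if the requirements on (b) and (c) are dropped,*

$$\hat r_{\rm jack}-\hat r_{\rm cross}=O(n^{-2})\quad\text{almost surely.}$$

**Proof of Proposition 1.** Apply Lemma 1 to $s=n^{-2}\sum_is^i$, and choose $P^{ij}=P^j$. By (2.1),

$$D_n=-\frac1{2(n-\theta)^2}\cdot\frac1{n^2}\sum_{i,j}v^{ij}_{jj}.\tag{3.3}$$

The second factor is the average (a), which is bounded, and $n-\theta>n-1$. ∎

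## IV. Checking the Conditions for Least Squares

Proposition 1 is now proved. In this chapter we recover Gong's companion result, that least squares satisfies the hypotheses. Although (a) would suffice, one bound handles (a), (b) and (c) together.

Let $y_i=t_i\beta+\varepsilon_i$ and $Q(y,\eta)=(y-\eta)^2$. Assume

$$\Sigma=E(t_1't_1)\ \text{is positive definite},\qquad E\|t_1\|^4<\infty,\qquad E\big(\|t_1\|^2\varepsilon_1^2\big)<\infty.\tag{4.1}$$

Gong's model satisfies (4.1). Its covariates have positive definite $\Sigma$ and finite fourth moments (see her Chapter IV, Lemma 3), and its errors have $E(\varepsilon_1^2\mid t_1)=\sigma^2$.

For a weight vector $P$, put $A=\sum_\alpha P_\alpha t_\alpha't_\alpha$. Where $A$ is invertible, define

$$b=A^{-1}\sum_\alpha P_\alpha t_\alpha'y_\alpha,\qquad d_\alpha=y_\alpha-t_\alpha b,\qquad q_{\alpha\gamma}=t_\alpha A^{-1}t_\gamma'.$$

The least squares rule is $\eta_P(t_0)=t_0b$. Rescaling $P$ leaves $b$ unchanged, so $s^i(P)=d_i^2$ is already the scale-invariant extension. It is smooth wherever $A$ is invertible, and its values elsewhere will play no part.

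We begin with a derivative formula, which is Lemma 1 of Gong's Chapter IV, and include the calculation.

**Lemma 2.** *Wherever $A$ is invertible,*

$$\partial_\alpha\partial_\gamma s^i=2\big(d_\gamma q_{\gamma i}q_{i\alpha}d_\alpha+d_iq_{i\gamma}q_{\gamma\alpha}d_\alpha+d_iq_{i\alpha}q_{\alpha\gamma}d_\gamma\big).\tag{4.2}$$

**Proof.** From $\partial_\alpha A^{-1}=-A^{-1}t_\alpha't_\alpha A^{-1}$ we get $\partial_\alpha b=A^{-1}t_\alpha'd_\alpha$, and therefore

$$\partial_\alpha d_i=-q_{i\alpha}d_\alpha,\qquad \partial_\gamma q_{i\alpha}=-q_{i\gamma}q_{\gamma\alpha}.$$

Thus $\partial_\alpha s^i=-2d_iq_{i\alpha}d_\alpha$. The product rule gives (4.2). ∎

Each term of (4.2) has the form $d_kq_{kl}q_{lm}d_m$, where $(k,l,m)$ is an ordering of $(i,\alpha,\gamma)$. This suggests a bound with one factor for each index.

**Proposition 2.** *Under (4.1), least squares with squared error satisfies Regularity Conditions 1, uniformly in the choice of the points $P^{ij}$. Consequently $D_n=O(n^{-2})$ almost surely.*

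**Proof.** Put $\tau_\alpha=\|t_\alpha\|$ and $z_\alpha=\tau_\alpha(\tau_\alpha+|\varepsilon_\alpha|)$. By (4.1), $Ez_1^2<\infty$. The strong law shows that, almost surely,

$$M_1=\frac1n\sum_\alpha z_\alpha\ \text{ and }\ M_2=\frac1n\sum_\alpha z_\alpha^2\ \text{ are bounded},\qquad \frac1n\sum_\alpha t_\alpha't_\alpha\to\Sigma.$$

Fix a sample sequence with these properties.

For $P\in L_j$, every coordinate lies in $[0,2/n]$, and every coordinate but the $j$th is at least $1/n$. In the positive semidefinite order, therefore,

$$A\ \ge\ \frac1n\sum_\alpha t_\alpha't_\alpha-\frac1nt_j't_j.$$

The right side tends to $\Sigma$ uniformly in $j\le n$, because $\tau_j^2/n\le z_j/n\le\sqrt{M_2/n}$. So for large $n$ the matrix $A$ is invertible on every $L_j$, which gives the required differentiability, and the operator norm $\|A^{-1}\|$ is uniformly bounded there. Moreover,

$$\|b-\beta\|=\Big\|A^{-1}\sum_\alpha P_\alpha t_\alpha'\varepsilon_\alpha\Big\|\le2M_1\|A^{-1}\|.$$

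Hence one constant $K\ge1$ bounds both $\|A^{-1}\|$ and $\|b-\beta\|$ for all large $n$, all $j$, and all $P\in L_j$. Since $d_\alpha=\varepsilon_\alpha-t_\alpha(b-\beta)$, we have

$$|q_{\alpha\gamma}|\le K\tau_\alpha\tau_\gamma,\qquad |d_\alpha|\le K(\tau_\alpha+|\varepsilon_\alpha|).$$

It follows that $|d_kq_{kl}q_{lm}d_m|\le K^4z_k\tau_l^2z_m\le K^4z_kz_lz_m$. By Lemma 2,

$$|v^{ij}_{\alpha\gamma}|\le6K^4z_iz_\alpha z_\gamma.\tag{4.3}$$

Summing (4.3), the averages (a), (b) and (c) are bounded in absolute value by $6K^4M_1M_2$, $6K^4M_1^3$ and $6K^4M_1^3$, respectively. Proposition 1 gives the last assertion. ∎

## V. Some Remarks About the Proof

Along the segment $L_j$ all $n$ coordinates move, so an expansion in that direction involves the whole Hessian. This is the source of conditions (b) and (c). The path $\mathbf 1-ue_j$ passes through the same distributions but moves only one coordinate, and the normalization survives only as the factor $(n-\theta)^{-2}$.

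Summing before expanding also matters. Separate expansions along these paths would give each term its own factor $(n-\theta_{ij})^{-2}$, and unequal factors could disturb the cancellation in the signed sum (a). With a single $\theta$ the factor comes outside the sum, and (3.3) is an exact identity for each sample on which the derivatives exist.

In Chapter IV, Gong compares the quantities at $P^{ij}$ with those at $P^0$, using a rank-one inverse formula, and controls eight kinds of products by truncation. Only boundedness is required, so the comparison can be skipped and (4.3) covers every product. A uniform bound on an inverse matrix along a path of weights is a familiar device; compare Giordano, Jordan and Broderick (2019, Lemma 1).

The exponent in Proposition 1 cannot be improved. The sample mean is the case $p=1$, $t_i=1$ of Proposition 2. If $y_1$ has finite positive variance, (3.1) shows that $n^2D_n\to-\operatorname{Var}(y_1)\neq0$ almost surely.

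Finally, our proof, like Gong's, requires smoothness in the weights. It makes no claim about the forward logistic regression rule with counting loss, for which she compares the two estimates numerically.
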